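# HOW MUCH CAN A SMOOTHING SPLINE GAIN FROM ITS DESIGN?

Claude

*Autonomous unpublished manuscript*

The usual approximations to the bias and variance of a smoothing spline involve the observation points only through their limiting density. This paper shows that choosing the best density does not give the best design. The criterion is the asymptotic integrated mean squared error of an $m$th order spline at a fixed function that has $2m$ continuous derivatives and satisfies the natural boundary conditions. Replicating the observations at sites a few bandwidths apart, and interpolating the averages, preserves the limiting density and the integrated squared bias but divides the variance by an explicit constant. The constant is 1.24 for linear splines and 1.50 for cubic splines, and it tends to 2 with the order. Lower bounds are then proved for arbitrary nonrandom designs, weights and smoothing parameters. For linear splines, replication is asymptotically optimal. Relative to the best density and the best local bandwidth, no design is worth more than a factor 1.70 in sample size for cubic splines, and no design is worth a factor 2 for any order.

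*AMS subject classifications.* Primary 62G08; secondary 62K05, 41A15.

*Key words and phrases.* Smoothing spline, optimal design, replication, Green's function, cardinal interpolation.

## 1. Introduction.

Suppose that
$$Z_j=\theta(t_j)+\varepsilon_j,\qquad 1\le j\le n,$$
where the $t_j$ are fixed points of $[0,1]$, ties are allowed, and the errors are uncorrelated with mean zero and variance $\sigma^2>0$. Given weights $\mu_j>0$, the smoothing spline $\hat\theta$ of order $m$ minimizes
$$\sum_{j=1}^n\mu_j\,(Z_j-v(t_j))^2+\int_0^1(v^{(m)})^2\,dt$$
over $v\in W_2^m[0,1]$. The *ordinary* spline with smoothing parameter $\lambda$ has $\mu_j=1/(n\lambda)$. The estimate is piecewise linear when $m=1$ and piecewise cubic when $m=2$. Its risk is $R=E\int_0^1(\hat\theta-\theta)^2\,dt$.

Building on Cox (1983) and Silverman (1984), Nychka (1995) compared the spline weight function with a Green's function determined by a design density $f$. His error bound is governed by the ratio of $D_n$ to the bandwidth, where $D_n$ is the Kolmogorov distance between the design and the distribution with density $f$. He proposed the approximation
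$$E\,[\hat\theta(t)-\theta(t)]^2\approx\rho(t)^{4m}\,\theta^{(2m)}(t)^2+\frac{\sigma^2C_m}{n\rho(t)f(t)},\qquad \rho=(\lambda/f)^{1/2m},\tag{1.1}$$
and treated the case $m=1$ in detail. Higher orders, random designs and variable smoothing were studied later [Eggermont and LaRiccia (2006), Shang and Cheng (2013), Wang, Du and Shen (2013)].

*The designs that are left out.* The requirement that $D_n$ be small relative to the bandwidth appears to exclude only badly spread designs. Are the excluded designs in fact worse? If some are better, how much better can they be?

Some are substantially better. Take the observations at sites that are equally spaced in the scale $\int dt/\rho(t)$, the scale that Nychka uses to reduce a general density to the uniform one, and let $\lambda$ tend to zero. For a cubic spline with sites about five bandwidths apart, this matches the risk that (1.1) gives for 50% more observations. After the bandwidth is optimized, the risk is lower by 30%.

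The harder problem is to limit the possible gain, because an arbitrary design has no equivalent kernel. We find the best constant over all designs when $m=1$. For $m\ge2$ we obtain upper and lower bounds that meet at the value 2 as $m\to\infty$. The exact constant for a fixed $m\ge2$ is not determined.

*Earlier work.* Müller (1984) and Cheng, Hall and Titterington (1998) derive designs for kernel and local linear estimates by minimizing expressions like (1.1) over densities. Agarwal and Studden (1980) do the same for regression splines. Dette, Melas and Pepelyshev (2011) study variance criteria for smoothing splines. Equivalent kernels that depend on a knot spacing appear in Schwarz and Krivobokova (2016), where the knots belong to the estimator and the design remains dense. The constants in our upper bound come from cardinal interpolation [Schoenberg (1973)]. We know of no earlier sharp lower bound for the risk of a smoothing spline at a fixed function that covers all designs.

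*Outline.* Section 2 states the theorems. Section 3 reduces the lower bounds to a local inequality, which is proved in Section 4 for $m=1$ and in Section 5 for $m\ge2$. Section 6 computes the risks of the two kinds of design, and Section 7 discusses limitations. Two calculations are deferred to the appendices.

## 2. Main results.

### 2.1. *Definitions and assumptions.*

Put $\vartheta=(-1)^m\theta^{(2m)}$.

ASSUMPTION 1. $\theta\in C^{2m}[0,1]$, and $\vartheta$ is not identically zero.

ASSUMPTION 2. $\theta^{(j)}(0)=\theta^{(j)}(1)=0$ for $m\le j\le2m-1$.

The second assumption removes the boundary bias described by Rice and Rosenblatt (1983).

A *scheme* is a choice of $n$ points, at least $m$ of them distinct, and $n$ positive weights. It is nonrandom but may depend on $\theta$ and $\sigma$. Let $R_n^*$ be the infimum of $R$ over all schemes. Throughout, $h=h_n$ is a sequence of exact order $n^{-1/(4m+1)}$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(dt)$.

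The constant in (1.1) is
$$C_m=\frac1{2\pi}\int_{\mathbb R}\frac{d\omega}{(1+\omega^{2m})^2}=\frac{1-1/2m}{2m\sin(\pi/2m)}.$$
In particular $C_1=1/4$, which should replace the $1/8$ printed in Theorem 2.2 of Nychka (1995). For real $n>0$ define
$$\mathscr A(n;f,\rho)=\int_0^1\Big\{\rho^{4m}\vartheta^2+\frac{\sigma^2C_m}{n\rho f}\Big\}\,dt .$$
Let $\mathscr A(n)$ be its infimum over positive continuous $\rho$ and positive continuous densities $f$. With $K=\int_0^1|\vartheta|^{2/(8m+1)}dt$,
$$\mathscr A(n)=(4m+1)\,K^{(8m+1)/(4m+1)}\Big(\frac{C_m\sigma^2}{4mn}\Big)^{4m/(4m+1)}.\tag{2.1}$$
Indeed, Hölder's inequality gives $\int(\rho f)^{-1}\ge(\int\rho^{-1/2})^2$ and $(\int\rho^{4m}\vartheta^2)(\int\rho^{-1/2})^{8m}\ge K^{8m+1}$, and
$$x+y\ge(4m+1)\{x\,(y/4m)^{4m}\}^{1/(4m+1)},\qquad x,y\ge0.\tag{2.2}$$
Equality is approached as $\delta\to0$ with $\rho\propto(|\vartheta|+\delta)^{-4/(8m+1)}$ and $f\propto\rho^{-1/2}$.

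Finally, with $\zeta$ denoting Riemann's function, let
$$B_m=\frac{4\zeta(2m)^2+2\zeta(4m)}{(2\pi)^{4m}},\qquad V_m=\frac1{2\pi}\int_{\mathbb R}\Big[\frac{\omega^{-2m}}{\sum_{j\in\mathbb Z}(\omega+2\pi j)^{-2m}}\Big]^2d\omega,$$
and $\gamma_m=C_m/(V_mB_m^{1/4m})$. One has $B_1=1/120$, $V_1=2/3$, $B_2=1/362880$ and $V_2=(56+3\sqrt3)/70$. Hence
$$\gamma_1=1.241\ldots,\qquad\gamma_2=1.502\ldots.$$
The bracket defining $V_m$ lies in $[0,1]$ and has integral $2\pi$, so $V_m\le1$. Since $C_m\ge(1-1/2m)/\pi$, it follows that
$$\gamma_m\ge(2-1/m)\,7^{-1/4m}>1,\qquad m\ge2.\tag{2.3}$$

### 2.2. *The gain from replication.*

Fix a positive continuous density $f$, with distribution function $F$, and a positive continuous function $r$ on $[0,1]$. Put $\rho=hr$. Let $F_n$ be the empirical distribution function of the design, and let $D_n=\sup|F_n-F|$.

DEFINITION OF THE REPLICATED DESIGN. Let $d(t)=B_m^{-1/4m}\rho(t)$, $k=\lceil\int_0^1dt/d(t)\rceil$ and $\Gamma(t)=\int_0^tr^{-1}/\int_0^1r^{-1}$. The sites are $x_i=\Gamma^{-1}(i/k)$, $0\le i\le k$. Site $x_i$ receives $n_i$ observations, where $\sum n_i=n$ and $n_i\sim nf(x_i)d(x_i)$ uniformly in $i$.

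This design has limiting density $f$, but its atoms have mass of the order of the bandwidth.

THEOREM 2.1. *Let Assumptions 1 and 2 hold.*

(i) *If $D_n=o(h)$ and $\mu_j=1/\{nf(t_j)\rho(t_j)^{2m}\}$, then $R\sim\mathscr A(n;f,\rho)$. On such designs the ordinary spline has $R\ge(1-o(1))\mathscr A(n)$ for every sequence of smoothing parameters.*

(ii) *On the replicated design, the ordinary spline has $R\sim\mathscr A(\gamma_mn;f,\rho)$, provided that $\lambda\to0$ fast enough. Assumption 2 is not needed for this part when $m=1$.*

Part (i) is the familiar result in integrated form, and is included for the comparison.

### 2.3. *Bounds for all designs.*

THEOREM 2.2. *Let $m=1$ and let Assumption 1 hold. Then*
$$R_n^*\sim\mathscr A(\gamma_1n)=\frac5{120^{1/5}}\Big(\int_0^1|\theta''|^{2/9}dt\Big)^{9/5}\Big(\frac{\sigma^2}{6n}\Big)^{4/5}.$$

THEOREM 2.3. *Let $m\ge2$ and let Assumptions 1 and 2 hold. Then*
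$$(1-o(1))\,\mathscr A(\bar\gamma_mn)\le R_n^*\le(1+o(1))\,\mathscr A(\gamma_mn),$$
*where $\bar\gamma_2=1.70$ and, for $m\ge3$, $\bar\gamma_m$ is given by (5.7) and is less than 2.*

By (2.3), both $\gamma_m$ and $\bar\gamma_m$ tend to 2. Thus 2 is the least bound on the gain in sample size that holds for all orders.

## 3. Reduction to a local inequality.

Let $\mu=\sum\mu_j\delta_{t_j}$ and
$$\mathscr E(v,w)=\int v^{(m)}\bar w^{(m)}\,dt+\int v\bar w\,d\mu,\qquad\mathscr E(v)=\mathscr E(v,v).$$
Let $G$ be the reproducing kernel of this inner product on $W_2^m[0,1]$. We write $G_s=G(\cdot,s)$ and use the same letter for a kernel and its integral operator on $L_2$. Then $\hat\theta=\sum\mu_jZ_jG_{t_j}$, and $b=\theta-E\hat\theta$ satisfies
$$\mathscr E(b,v)=\int\theta^{(m)}\bar v^{(m)}\,dt=\int\vartheta\bar v\,dt.\tag{3.1}$$
The second equality holds for all $v$ under Assumption 2. When $m=1$ it holds without that assumption if $v(0)=v(1)=0$.

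Put $S_I=\int_I\|G_s\|\,d\mu(s)$ and $S=S_{[0,1]}$. By the Cauchy–Schwarz inequality,
$$R=\|b\|^2+\sigma^2\sum_j\mu_j^2\|G_{t_j}\|^2\ge\|b\|^2+\sigma^2S^2/n.\tag{3.2}$$

Set $\bar\gamma_1=\gamma_1$ and $c_m=C_m/\bar\gamma_m$. The next result says that a small bias on an interval forces $S_I$ to be large.

PROPOSITION 3.1. *Under the hypotheses of Theorem 2.2 or 2.3, consider a sequence of schemes with $\|b\|=O(h^{2m})$. Let $I\subset(0,1)$ be a closed interval with $\vartheta_I=\min_I|\vartheta|>0$. Let $\ell$ be a positive constant multiple of $h$ such that, for large $n$,*
$$\int_Ib^2\,dt\le\vartheta_I^2\,|I|\,\ell^{4m}.\tag{3.3}$$
*Then $\liminf\ell S_I^2\ge c_m|I|^2$.*

PROOF OF THEOREMS 2.2 AND 2.3. The upper bounds follow from Theorem 2.1(ii) by optimizing over $f$ and $r$.

For the lower bounds it is enough to consider schemes with $R=O(h^{4m})$. Then $\|b\|=O(h^{2m})$ and $S^2=O(1/h)$ by (3.2). Take finitely many disjoint intervals $I$ as in the proposition. Pass to a subsequence along which $S^{8m}\|b\|^2$ tends to its lower limit and all the quantities $hS_I^2$ and $h^{-4m}\int_Ib^2$ converge. Taking the infimum over the admissible ratios $\ell/h$ gives
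$$\lim S_I^{8m}\int_Ib^2\ge c_m^{4m}\,\vartheta_I^2\,|I|^{8m+1}.$$
Raise this to the power $1/(8m+1)$, sum over $I$ and apply Hölder's inequality. The sums $\sum_I|I|\vartheta_I^{2/(8m+1)}$ come arbitrarily close to $K$, so
$$\liminf S^{8m}\|b\|^2\ge c_m^{4m}K^{8m+1}.$$
Now (3.2), (2.2) and (2.1) give $R\ge(1-o(1))\mathscr A(\bar\gamma_mn)$. $\square$

## 4. First order splines.

### 4.1. *Two inequalities for the Green's function.*

Let $J=[a_0,a_1]$, and let $\mu$ be a finite sum of positive point masses in its interior. Let $G^J$ be the Green's function of $-v''+\mu v$ with zero boundary values. Thus
$$G^J(s,t)=\phi(s\wedge t)\,\psi(s\vee t),$$
where $\phi$ and $\psi$ are nonnegative solutions of $v''=\mu v$ with $\phi(a_0)=\psi(a_1)=0$ and $\phi'\psi-\phi\psi'=1$. Define
$$u(t)=\int_JG^J(t,s)\,ds,\qquad g(t)=G^J(t,t).$$
The function $u$, known in other contexts as the landscape function [Filoche and Mayboroda (2012)], describes the bias. The diagonal $g$ will control the variance. The following inequality between them is the main step. It is not asymptotic.

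LEMMA 4.1. *For every $\mu$ and every $d>0$,*
$$\int_Jg\,dt\le\frac5{d^3}\int_Ju^2\,dt+\frac{d\,|J|}8 .$$

Equality holds in the limit of infinite masses at spacing $d$. There $g=x(d-x)/d$ and $u=x(d-x)/2$, with $x$ the distance to the preceding mass.

PROOF. By scaling, take $d=1$. The lemma is the sum of the two inequalities
$$\int_J\big(u-g+\tfrac1{12}\big)\,dt\ge\tfrac14\int u^2\,d\mu,\tag{4.1}$$
$$\int_J\big(5u^2-u+\tfrac1{24}\big)\,dt\ge-\tfrac14\int u^2\,d\mu.\tag{4.2}$$

For (4.1), note that $(g')^2-1=4\phi'\psi'g$ and $g''=2\phi'\psi'+2g\mu$. These give the classical identity
$$2gg''=(g')^2-1+4g^2\mu.$$
Since $g$ vanishes at the endpoints, integration yields $3\int(g')^2=|J|-4\int g^2d\mu$. From $-u''+\mu u=1$ we have
$$\int(u')^2=\int u-\int u^2d\mu,\qquad\int u'g'=\int g-\int ug\,d\mu .$$
Therefore
$$0\le\int\big(u'-\tfrac12g'\big)^2dt=\int\big(u-g+\tfrac1{12}\big)dt-\int\big(u^2-ug+\tfrac13g^2\big)d\mu .$$
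The last integrand equals $\frac14u^2+\frac13(g-\frac32u)^2$, which proves (4.1).

For (4.2), put $z=u'$, $Q=\frac14-2u-z^2$ and
$$H(u,z)=uz\big(-\tfrac13+\tfrac23z^2+\tfrac73u+\tfrac43Q_+^2\big).$$
Between the atoms of $\mu$ we have $z'=-1$, so $Q$ is constant there. Differentiation gives
$$5u^2-u+\tfrac1{24}+\frac{dH}{dt}=\tfrac23Q^2+\tfrac43Q_+^2\,(z^2-u)\ge0,\tag{4.3}$$
where the inequality holds because $Q>0$ implies $u<1/8$.

At an atom $s$, $u$ is continuous and $z$ increases by $u(s)\mu\{s\}$. Now
$$\frac{\partial H}{\partial z}=u\big[-\tfrac13+2z^2+\tfrac73u+\tfrac43Q_+^2-\tfrac{16}3z^2Q_+\big].$$
The bracket increases in $u\ge0$, since its derivative is at least $\frac73-\frac{16}3Q_+\ge1$. At $u=0$ it equals $-\frac14+\frac{20}3z^4$ if $z^2\le\frac14$, and it is positive otherwise. Hence the jump of $H$ at $s$ is at least $-\frac14u(s)^2\mu\{s\}$.

Since $H$ vanishes at both endpoints, the integral of $dH/dt$ over the gaps between atoms is at most $\frac14\int u^2d\mu$. Integrating (4.3) proves (4.2). $\square$

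LEMMA 4.2. *Let $\Delta=u'(a_0)-u'(a_1)$. For every $d>0$,*
$$\Big(\frac{2d}3\Big)^{1/2}\int\|G^J_s\|\,d\mu(s)\ge|J|-\Delta-\frac2d\int_Jg\,dt.$$

PROOF. The function $(1-|x|/d)_+$ has squared norm $2d/3$, and $G^J\ge0$. So the left side is at least
$$\iint G^J(t,s)\,(1-|t-s|/d)\,dt\,d\mu(s).$$
First, $\iint G^J\,dt\,d\mu=\int u\,d\mu=|J|-\Delta$. Second,
$$\int_{s<t}(t-s)\,G^J(t,s)\,d\mu(s)=\psi(t)\{\phi(t)-\phi'(a_0)(t-a_0)\}\le g(t),$$
and the same bound holds for $s>t$. $\square$

### 4.2. *Proof of Proposition 3.1 for $m=1$.*

We may suppose that $\vartheta>0$ on $I$. Fix a small $\delta>0$. Choose $J\subset I$, depending on $n$, such that $|J|\ge|I|-2\delta$ and such that $|b|\le M:=\|b\|/\sqrt\delta=O(h^2)$ at both endpoints of $J$. Restrict $\mu$ to the interior of $J$.

The function $p(t)=1-\int G^J(t,s)\,d\mu(s)$ solves $p''=\mu p$ with boundary values 1. Hence $0\le p\le1$, and $\int_Jp=\Delta$. By (3.1) and the maximum principle,
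$$0\le\vartheta_Iu\le b+Mp\ \text{ on }J,\qquad G\ge G^J\ge0\ \text{ on }J\times J.\tag{4.4}$$

In particular $\|u\|\to0$. Since $u''\ge-1$, we have $u(a_0+x)\ge x\{u'(a_0)-x/2\}$, and so $u'(a_0)\to0$. The same holds at $a_1$. Thus $\|p\|^2\le\Delta\to0$, and (4.4) and (3.3) give
$$\int_Ju^2\le(1+o(1))\,|I|\,\ell^4 .$$

Take $d=120^{1/4}\ell$. Lemma 4.1 yields $\int_Jg\le(1+o(1))\,d|I|/6$. By Lemma 4.2 and (4.4),
$$(2d/3)^{1/2}S_I\ge\tfrac23|I|-2\delta-o(1).$$
Since $\delta$ is arbitrary, $\liminf\ell S_I^2\ge\frac23\,120^{-1/4}|I|^2=c_1|I|^2$. $\square$

## 5. Splines of higher order.

For $m\ge2$ there is no maximum principle. We show instead that a spline with small bias must pass low frequency waves, and that this requires a large variance. The hypotheses of Proposition 3.1 are in force throughout this section.

### 5.1. *A consequence of small bias.*

Call a sequence of functions $v\in W_2^m[0,1]$ *small* if $\|v\|=O(\ell^{2m})$ and $\|v^{(m)}\|=O(\ell^m)$. By interpolation, $\|v^{(j)}\|=O(\ell^{2m-j})$ for $j\le m$. So for a fixed smooth real function $\eta$,
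$$\|(\eta v)^{(m)}-\eta v^{(m)}\|=O(\ell^{m+1}).\tag{5.1}$$
The bias is small, because $\mathscr E(b)=\int\vartheta b=O(\ell^{2m})$.

LEMMA 5.1. *If $v$ is small and real, then $2\int_Iv\,dt-\mathscr E(v)\le(|I|+o(1))\,\ell^{2m}$.*

PROOF. By (5.1) and (3.1), up to terms that are $o(\ell^{2m})$,
$$\mathscr E(\eta b,v)=\int\vartheta\eta v,\qquad\mathscr E(\eta b)=\int\vartheta\eta^2b .$$
Hence $\mathscr E(\eta b-v)\ge0$ gives
$$2\int\vartheta\eta v-\mathscr E(v)\le\int\vartheta\eta^2b+o(\ell^{2m}).$$
Let $\eta$ tend boundedly and almost everywhere to $1_I/\vartheta$. Since $\|v\|$ and $\|b\|$ are $O(\ell^{2m})$, the resulting errors are arbitrarily small multiples of $\ell^{2m}$. Finally, $\int_Ib/\vartheta\le|I|\ell^{2m}$ by (3.3). $\square$

### 5.2. *The response to a wave.*

The operator $G$ may be large where the design has gaps. To avoid this, fix $\tau>0$ and put
$$\mathscr N(v)=\|v^{(m)}\|^2+\tau\ell^{-2m}\|v\|^2,\qquad\mathscr E_\tau(v)=\mathscr N(v)+\int|v|^2d\mu.$$
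Let $G^\tau$ be the reproducing kernel of $\mathscr E_\tau$. Its operator norm is at most $\ell^{2m}/\tau$. The reproducing properties give $G_s=(1+\tau\ell^{-2m}G)G^\tau_s$. As $G$ is a positive semidefinite operator,
$$\|G^\tau_s\|\le\|G_s\|.\tag{5.2}$$

Fix a smooth $\chi\not\equiv0$ supported in the interior of $I$, with $0\le\chi\le1$. Put $X=\|\chi\|^2$ and $\Theta=|I|/X$. For real $\omega$ let
$$e(t)=\chi(t)\exp(i\omega t/\ell),\qquad w=G^\tau e,\qquad a=a(\omega)=\omega^{2m}+\tau .$$
Define $P=P_n(\omega)\in[0,1/\tau]$ by
$$\mathscr E_\tau(w)=\langle w,e\rangle=\ell^{2m}XP.$$
Then $w$ is small. For any small $v$, integration by parts gives
$$\mathscr N(v,e)=\ell^{-2m}a\,\langle v,e\rangle+O(\ell).\tag{5.3}$$
Since $\mathscr E_\tau(w,e)=X$, it follows that, uniformly for bounded $\omega$,
$$\int w\bar e\,d\mu=X(1-aP)+O(\ell).\tag{5.4}$$

LEMMA 5.2. *If $\kappa$ is measurable and $\liminf_n(1-aP)\ge\kappa(\omega)$ for almost every $\omega$, then*
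$$\liminf\ell S_I^2\ge\frac{X^2}{2\pi}\int_{\mathbb R}\kappa_+^2\,d\omega.$$

PROOF. Let $\psi$ be the restriction of $\kappa_+$ to a bounded interval, and let $\Psi(x)=\int\psi(\omega)\exp(i\omega x)\,d\omega$. Multiply (5.4) by $\psi$ and integrate. The left side becomes
$$\iint\chi(s)\chi(t)\,G^\tau(s,t)\,\Psi((t-s)/\ell)\,dt\,d\mu(s).$$
By (5.2) and Parseval's identity, its modulus is at most $S_I(2\pi\ell\int\psi^2)^{1/2}$. By Fatou's lemma, the real part of the right side has lower limit at least $X\int\psi^2$. Now let the interval increase to $\mathbb R$. $\square$

LEMMA 5.3. *Let $p=2m-1$, $y=\omega^{2m}/\tau$ and $c(y)=\frac12\{1+(1+y^{1/p})^p\}$. Then*
$$\liminf_n(1-aP)\ge\{1+\Theta\,a\,c(y)\}^{-1}.$$

PROOF. We first show that for any complex $q\in W_2^m(\mathbb R)$,
$$\big\|\big[\operatorname{Re}\{q\exp(-i\omega t/\ell)\}\big]^{(m)}\big\|^2\le c(y)\,\mathscr N(q).\tag{5.5}$$
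By scaling take $\ell=1$. The real part has Fourier transform $\frac12\{\hat q(\omega+\xi)+\overline{\hat q(\omega-\xi)}\}$. By the Cauchy–Schwarz inequality with weights $a(\omega\pm\xi)$, it suffices to check that
$$\frac{\xi^{2m}}{a(\omega+\xi)}+\frac{\xi^{2m}}{a(\omega-\xi)}\le2c(y).$$
We may take $\xi,\omega\ge0$. The first term is then at most 1. The second is at most $(1+y^{1/p})^p$, by Hölder's inequality applied to $\xi\le|\xi-\omega|+\tau^{1/2m}y^{1/2m}$. This proves (5.5).

Write $w=\ell^{2m}Pe+w_1$. Both terms are small, and $\langle w_1,e\rangle=0$. By (5.3),
$$\mathscr N(w_1)+\int|w|^2d\mu=\ell^{2m}\{XP(1-aP)+o(1)\}.$$
Now remove the oscillation from $w$ by setting
$$v=\operatorname{Re}(w\bar e)=\ell^{2m}P\chi^2+\operatorname{Re}\{\chi w_1\exp(-i\omega t/\ell)\}.$$
Then $\int_Iv=\ell^{2m}XP$ and $|v|\le|w|$. The $m$th derivative of the first term is $O(\ell^{2m})$. Apply (5.5) and (5.1) to the second term. Since $c(y)\ge1$, we find that $v$ is small and
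$$\mathscr E(v)\le\ell^{2m}\{c(y)XP(1-aP)+o(1)\}.$$

Apply Lemma 5.1 to $xv$. Every limit point $P$ of $P_n(\omega)$ then satisfies
$$2xP-x^2c(y)P(1-aP)\le\Theta\qquad\text{for all }x>0.$$
This implies $P\le\Theta c(y)(1-aP)$, which is the assertion. $\square$

### 5.3. *Proof of Proposition 3.1 for $m\ge3$.*

Put $\alpha=1/2m$. Combine Lemmas 5.2 and 5.3, and let $\chi$ increase to $1$ on the interior of $I$. This gives
$$\liminf\frac{\ell S_I^2}{|I|^2}\ge\frac{\alpha\tau^\alpha}\pi\int_0^\infty\frac{y^{\alpha-1}\,dy}{\{1+\tau(1+y)c(y)\}^2}.\tag{5.6}$$
For $0<s<2$ let
$$\Lambda(s)=\int_0^\infty\frac{y^{s-1}\,dy}{(1+y)^2}=\frac{\pi(1-s)}{\sin\pi s}.$$
Then $C_m=\alpha\Lambda(\alpha)/\pi$ and $\int_0^\infty y^\alpha(1+y)^{-3}dy=\alpha\Lambda(\alpha)/2$. Define
$$\bar\gamma_m^{\,2m}=2m\Big\{1+\sum_{j=0}^p\binom pj\frac{\Lambda(\alpha+j/p)}{\Lambda(\alpha)}\Big\},\tag{5.7}$$
and take $\tau=\bar\gamma_m^{-2m}$. In (5.6) use the tangent inequality
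$$(1+x)^{-2}\ge(1+y)^{-2}-2(x-y)(1+y)^{-3}$$
with $x=\tau(1+y)c(y)$. By the choice of $\tau$, the last term integrates to zero against $y^{\alpha-1}$. So the right side of (5.6) is at least $\tau^\alpha C_m=c_m$. Appendix B shows that $\bar\gamma_m<2$. $\square$

### 5.4. *Proof of Proposition 3.1 for $m=2$.*

For cubic splines, Lemma 5.3 can be replaced by a sharper bound.

LEMMA 5.4. *Let $\nu$ be a finite positive measure on $I$. Let $G^\nu$ be the reproducing kernel of $\int_I|v''|^2dt+\int|v|^2d\nu$ on the functions with $v=v'=0$ at both endpoints. For $\xi\ne0$ and $E(t)=\exp(i\xi t)$,*
$$\langle G^\nu E,E\rangle\le4\langle G^\nu1,1\rangle+|I|/(100\,\xi^4).$$

The proof is in Appendix A. Apply the lemma with $d\nu=d\mu+\tau\ell^{-4}dt$ on $I$ and $\xi=\omega/\ell$. The function $v=G^\nu1$, extended by zero, is small. By Lemma 5.1,
$$\langle G^\nu1,1\rangle=2\int_Iv-\mathscr E_\tau(v)\le(|I|+o(1))\,\ell^4 .$$
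Also $\mathscr E_\tau(\chi w)\le\mathscr E_\tau(w)+o(\ell^4)$ by (5.1). Hence
$$\ell^4XP\le2\operatorname{Re}\langle\chi w,E\rangle-\mathscr E_\tau(\chi w)+o(\ell^4)\le\langle G^\nu E,E\rangle+o(\ell^4).$$

Thus Lemma 5.2 applies with $\kappa=1-\Theta(\omega^4+\tau)(4+0.01\,\omega^{-4})$. Letting $\Theta\to1$ and $\tau\to0$ gives
$$\liminf\frac{\ell S_I^2}{|I|^2}\ge\frac1{2\pi}\int(0.99-4\omega^4)_+^2\,d\omega=\frac{32\,(0.99)^{9/4}}{45\sqrt2\,\pi}>\frac{C_2}{1.70}.\qquad\square$$

## 6. Proof of Theorem 2.1.

### 6.1. *Designs close to a density.*

Let $\|v\|_h^2=\|v\|^2+h^{2m}\|v^{(m)}\|^2$. If $q$ is smooth, integration by parts, as in Lemma 4.1 of Nychka (1995), gives
$$\Big|\int v^2q\,d(F_n-F)\Big|\le D_n\int|(v^2q)'|\,dt\le C(D_n/h)\|v\|_h^2=o(1)\|v\|_h^2 .$$
The final bound extends to continuous $q$ by uniform approximation. Take $q=1/(fr^{2m})$, so that $\mu_j=q(t_j)/(nh^{2m})$. Then, uniformly in $v$,
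$$\mathscr E(v)=(1+o(1))\int\{(v^{(m)})^2+\rho^{-2m}v^2\}\,dt.\tag{6.1}$$

For smooth $\eta$, (3.1) and (6.1) give
$$\mathscr E(b-h^{2m}\eta,v)=\int(\vartheta-r^{-2m}\eta)\,v\,dt+o(1)\|v\|_h .$$
Take $v=b-h^{2m}\eta$ and let $\eta$ approach $r^{2m}\vartheta$. It follows that $h^{-2m}b\to r^{2m}\vartheta$ in $L_2$, which gives the bias term.

For the variance, let $T(s)=\int G(t,t)\,dt$, computed with the weights $\mu_j(1+sq(t_j))$, for $s$ near zero. This function is convex, because $G(t,t)=\sup_v\{2v(t)-\mathscr E(v)\}$. Moreover,
$$-T'(0)=nh^{2m}\sum_j\mu_j^2\|G_{t_j}\|^2 .$$
By (6.1) and Dirichlet–Neumann bracketing,
$$T(s)\sim\frac1{2\pi}\int_0^1\!\!\int_{\mathbb R}\frac{d\omega\,dt}{\omega^{2m}+\rho^{-2m}(1+sq)} .$$
To see this, freeze the coefficient on each interval of a fine fixed partition. The clamped, free and periodic problems there differ by finite rank, so their traces differ by $O(h^{2m})$. The periodic trace is a Riemann sum of order $h^{2m-1}$.

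Convergence of convex functions to a differentiable limit implies convergence of the derivatives. Hence $\sum\mu_j^2\|G_{t_j}\|^2\sim(C_m/n)\int(\rho f)^{-1}$, and the first assertion follows.

The second assertion is a special case when $\lambda\asymp h^{2m}$. The variance of the ordinary spline decreases in $\lambda$, as its eigenvector expansion shows. The quantity $\int\vartheta b=\langle G\vartheta,\vartheta\rangle$ increases in $\lambda$. Comparison with $\lambda=ch^{2m}$ therefore shows that $R/h^{4m}\to\infty$ along any subsequence on which $\lambda/h^{2m}$ tends to $0$ or $\infty$. $\square$

### 6.2. *Replicated designs.*

For fixed $n$, as $\lambda\to0$, the estimate tends to the natural spline that interpolates the site averages. It is enough to find the risk of this limit, which is
$$\|b\|^2+\sigma^2\sum_i\|L_i\|^2/n_i .$$
Here $L_i$ is the fundamental natural spline at $x_i$, and $b$ is the interpolation error of $\theta$. We need the exponential decay of fundamental splines [compare de Boor (1976)], and we include a short argument.

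Rescale $t$ by $1/h$, so that the gaps between sites lie between two positive constants. Let $\mathscr H$ consist of the $W_2^m$ functions that vanish at the sites. Suppose that $v\in\mathscr H$ and
$$\int v^{(m)}w^{(m)}=\int\big(f_0w+f_1w^{(m)}\big)\qquad\text{for all }w\in\mathscr H.\tag{6.2}$$
Let $W(x)=\{\cosh\delta(x-x_*)\}^{\pm1}$, with $\delta\le1$ and $x_*$ arbitrary. Rolle's theorem on blocks of $m$ gaps gives $\|Wv^{(j)}\|\le C\|Wv^{(m)}\|$ for $j\le m$. The derivatives of $W^2$ of orders $1,\dots,m$ are bounded by $C\delta W^2$. Taking $w=W^2v$, with $\delta$ small and fixed, we obtain
$$\sum_{j\le m}\|Wv^{(j)}\|\le C\,(\|Wf_0\|+\|Wf_1\|).\tag{6.3}$$

By (3.1), the rescaled function $h^{-2m}b$ satisfies (6.2) with $f_0=\vartheta$ and $f_1=0$. Using the decreasing weight in (6.3), we see that it is uniformly bounded in $W_2^m$ on unit intervals. The difference between the rescaled $L_i$ and a smooth bump at $x_i$ satisfies (6.2) with $f_0=0$ and compactly supported $f_1$. Using the increasing weight, we see that the $L_i$ decay exponentially, uniformly in $i$ and $n$.

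Now let $x_i\to t\in(0,1)$, and use the coordinate centered at $x_i$ with unit $d(t)$. The sites converge locally to $\mathbb Z$. The bounds just proved give subsequential limits of $d(t)^{-2m}b$ and $L_i$, and these solve the corresponding equations on $\mathbb R$. By (6.3) with the decreasing weight, such solutions are unique among functions that are uniformly bounded in $W_2^m$ on unit intervals.

The limit of $d(t)^{-2m}b$ is therefore
$$\vartheta(t)\sum_{j\ne0}\frac{1-\exp(2\pi ijx)}{(2\pi j)^{2m}},$$
whose mean square is $\vartheta(t)^2B_m$. The limit of $L_i$ is the fundamental cardinal spline. Its Fourier transform is the bracket in the definition of $V_m$ [Schoenberg (1973)], so $\|L_i\|^2\sim V_md(t)$.

The uniform bounds control the sites near the endpoints. Summing over the sites gives
$$\|b\|^2\sim B_m\int d^{4m}\vartheta^2\,dt,\qquad\sum_i\frac{\|L_i\|^2}{n_i}\sim\frac{V_m}n\int\frac{dt}{f(t)\,d(t)} .$$
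Substituting $d=B_m^{-1/4m}\rho$ proves part (ii). $\square$

## 7. Limitations and an open problem.

In a replicated design the number of sites plays the part of the smoothing parameter, and it must be chosen before the data are seen. A rough choice is sufficient. Consider a cubic spline for which $k$ is $x$ times its best value, with $f$ and the shape of $\rho$ held fixed. By Theorem 2.1(ii), the asymptotic risk is multiplied by $(x^{-8}+8x)/9$. For $0.8\le x\le1.6$ this is less than $\gamma_2^{8/9}$, so replication still improves on the optimally tuned estimate of Theorem 2.1(i).

The lower bounds concern smoothing splines with nonrandom points and weights. They do not cover other estimators or smoothing parameters selected from the data.

We conjecture that $R_n^*\sim\mathscr A(\gamma_mn)$ for every $m$. The method of Section 5 cannot prove this. Lemma 5.1 uses only the local average of the bias, whereas the sharp result for $m=1$ also accounts, through (4.2), for its oscillation between the sites.

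## APPENDIX A

PROOF OF LEMMA 5.4. The kernel is continuous under weak convergence of $\nu$, so we may suppose that $\nu$ has finite support. Adding a mass $c$ at $s$ changes a reproducing kernel $A$ to
$$A-\frac c{1+cA(s,s)}\,A_s\otimes A_s .$$
This is a convex combination of $A$ and the kernel of the subspace on which $v(s)=0$. By induction, $G^\nu$ is a convex combination of kernels $A$ for the norm $\|v''\|$, restricted to functions that vanish on some finite set. This is the known representation of a ridge fit as an average of interpolants [see Dereziński and Mahoney (2021)]. The inequality to be proved is affine in the kernel, so it suffices to treat one such $A$.

Let the finite set cut $I$ into gaps of lengths $d_i$. Use the test function equal to $x^2(d_i-x)^2/24$ on the $i$th gap. Then
$$\langle A1,1\rangle=\sup_v\Big\{2\int v-\|v''\|^2\Big\}\ge\sum_id_i^5/720 .$$

Let $\tilde E$ be the piecewise linear interpolant of $E$ at the endpoints of the gaps. For admissible $v$ we have $\langle v'',\tilde E\rangle=0$, and so $\langle v,E\rangle=-\xi^{-2}\langle v'',E-1.1\tilde E\rangle$. Therefore
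$$\xi^4\langle AE,E\rangle\le\|E-1.1\tilde E\|^2=\sum_id_i\,\Phi(\xi d_i),$$
where direct integration gives
$$\Phi(x)=1-4.4\,\frac{1-\cos x}{x^2}+1.21\,\frac{2+\cos x}3 .$$

It remains to show that $\Phi(x)\le0.01+x^4/180$. Put $y=x^2$. For $y\ge20$ this follows from $\Phi\le2.21$. For $y\le20$, bound $\cos x$ above by its Taylor polynomial of degree 8. This gives
$$\Phi(x)-0.01-x^4/180\le10^{-5}\,y\,(y^3-45y^2+514y-1833).$$
On $[0,20]$ the cubic has its maximum at $y=7.67\ldots$, where it is less than $-86$. $\square$

## APPENDIX B

PROOF THAT $\bar\gamma_m<2$ FOR $m\ge3$. Evaluating (5.7) gives $\bar\gamma_3^{\,6}=59.9\ldots<64$ and $\bar\gamma_4^{\,8}<220<256$.

Let $m\ge5$, and let $N$ be binomial with parameters $p=2m-1$ and $1/2$. Then
$$\Big(\frac{\bar\gamma_m}2\Big)^{2m}=\frac{2m}{4^m}+\frac{E\,\Lambda(\alpha+N/p)}{2\alpha\Lambda(\alpha)},\qquad\alpha\Lambda(\alpha)\ge1-\alpha .$$
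For $0<s<1$ and $x=s(1-s)$, Euler's product gives
$$\sin\pi s=\pi x\prod_{k\ge1}\Big(1+\frac x{k(k+1)}\Big)\ge\pi x(1+x).$$
Since $x\le1/4$, it follows that $\Lambda(s)\le1/s-\frac45(1-s)$.

If $s=\alpha+j/p$ with $j<p$, then $(j+1)/(p+1)\le s<1$. Hence
$$\Lambda(s)\le\frac{p+1}{j+1}-\frac45(1-s).$$
This also holds for $j=p$, because $\Lambda(1+\alpha)=\pi\alpha/\sin\pi\alpha\le1+\frac45\alpha$ when $\alpha\le1/10$.

Now $E\{(p+1)/(N+1)\}\le2$, so $E\,\Lambda(\alpha+N/p)\le(8+4\alpha)/5$. Consequently,
$$\Big(\frac{\bar\gamma_m}2\Big)^{2m}\le\frac{2m}{4^m}+\frac{4+2\alpha}{5(1-\alpha)}<0.95.\qquad\square$$
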